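Claude

*Autonomous unpublished manuscript*

*Research Note*

# Equitable and Pigou-Dalton Contract Paths under Additive Utilities

## Abstract

When agents exchange $m$ resources one at a time, a rational reallocation may need exponentially many deals. For individually rational deals, additive utilities remove this behaviour. We ask whether non-negative additive utilities also remove it for the two standard inequality-reducing deals. For equitable deals they do not: with two agents, a shortest path can have length $\Omega(2^{m/5})$. For Pigou-Dalton deals the answer depends on the number of agents. With at most four agents every path has polynomial length, whereas five agents with identical utilities admit a path of length $\Omega(2^{m/4})$. With seven agents, whose utilities may differ, even a shortest path can have length $2^{\Omega(m)}$. Deciding whether a Pigou-Dalton path exists is NP-complete for two, three or four agents and PSPACE-complete for seven or more. The length of shortest Pigou-Dalton paths for five and six agents is left open.

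## 1. Introduction

In contract-net negotiation, agents move between allocations by small deals, each of which must be acceptable when it is made. We work in the following setting.

**Definition 1** *An* additive setting *consists of agents $A_1,\dots,A_n$, a set $\mathcal R$ of $m$ indivisible resources, and rational values $u_i(r)\ge 0$. An* allocation *is a partition $P=\langle P_1,\dots,P_n\rangle$ of $\mathcal R$. The* wealth *of $A_i$ in $P$ is $x_i=\sum_{r\in P_i}u_i(r)$.*

For unrestricted utility functions, Dunne (2005) showed that a realisable reallocation may need $\Omega(2^m)$ single-resource deals. This holds whether deals must be individually rational, cooperatively rational, equitable or Pigou-Dalton. His utility functions are tailored to a long induced path in the hypercube. He contrasts them with additive ones, for which $m$ individually rational deals suffice (Endriss & Maudet, 2005). Cooperative rationality is equally harmless in an additive setting. A resource can pass only from an agent who does not value it to one who does, so it moves at most once.

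That comparison leaves out the other two criteria. *Does additivity keep negotiation short when its purpose is to reduce inequality?* One might expect so, since every deal then passes a good from a richer agent to a poorer one. An indivisible good can, however, reverse the order of the two agents, and this allows other goods to travel back. We study how often that can happen.

### 1.1 Preliminary Definitions

**Definition 2** *An* O-contract *(Sandholm, 1998) passes one resource from one agent to another. A deal is* equitable *if it raises the least wealth among the agents involved. A deal between two agents is* Pigou-Dalton *if it preserves the sum of their wealths and reduces the absolute difference. An* EQ-path *is a sequence of equitable O-contracts, and a* PD-path *is a sequence of Pigou-Dalton O-contracts. The length of a path is its number of deals.*

**Lemma 1** *In an additive setting, passing $r$ from $A_i$ to $A_j$ is*

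a. *equitable if and only if $u_j(r)>0$ and $u_i(r)<x_i-x_j$;*

b. *Pigou-Dalton if and only if $u_i(r)=u_j(r)$ and $0<u_i(r)<x_i-x_j$.*

*Proof.* The giver's wealth cannot rise. Hence the minimum rises exactly when both new wealths exceed $x_j$, which gives (a). The sum is preserved exactly when both values equal some $w\geq 0$. In that case $|x_i-x_j-2w|<|x_i-x_j|$ is equivalent to $0<w<x_i-x_j$. □

We use three consequences.

- A resource valued only by its holder never moves. We call it an *anchor*.
- Along a PD-path, each resource $r$ has the same value to all its holders. We call this its *weight* $w_r$.
- The two kinds of path coincide if every $u_i(r)$ lies in $\{0,w_r\}$ and each $r$ starts with an agent who values it at $w_r$.

**Definition 3** *Let $\Phi$ be EQ or PD, and consider all additive settings with $n$ agents and $m$ resources. Then $\lambda(n,m,\Phi)$ is the greatest length of a $\Phi$-path, and $\rho(n,m,\Phi)$ is the greatest length of a* shortest *$\Phi$-path between two allocations. The problem $\Phi$-REACH asks whether a $\Phi$-path leads from one given allocation to another, with values written in binary.*

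Clearly $\rho\le\lambda$. Both are non-decreasing in $n$ and $m$, since we may add worthless resources and agents who value nothing.

The measure $\rho$ is Dunne's $\rho^{\max}_{\rm add}$ with no condition on the overall reallocation. In both of our lower bounds for $\rho$, that reallocation is itself equitable. In the seven-agent bound it is not a Pigou-Dalton deal, as those involve only two agents.

Section 2 treats equitable paths and Section 3 Pigou-Dalton paths. Related work is discussed in Section 4 and open questions in Section 5.

## 2. Lower Bounds on Path Length – Equitable O-contracts

**Theorem 1** *For all $m\ge2$,*
$$\rho(2,m,\mathrm{EQ})\ \ge\ 6\cdot2^{\lfloor (m-2)/5\rfloor}-5 .$$

### 2.1 Overview

Write $a_r=u_1(r)$, $b_r=u_2(r)$, $c_r=a_r+b_r$ and $d=x_1-x_2$. Let $c(S)=\sum_{r\in S}c_r$. For a resource with positive values, Lemma 1 says:

- $A_1$ may *take* $r$ if and only if $d<-b_r$, and $d$ then rises by $c_r$;
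- $A_1$ may *give* $r$ if and only if $d>a_r$, and $d$ then falls by $c_r$.

We add five resources at a time so that an existing negotiation must be carried out twice. Two of them check that the first execution has finished. One allows the old resources to be put back. The last two check that they have been put back exactly.

### 2.2 The Construction

**Lemma 2** *For each $k\ge0$ there is a set $I_k$ of $5k+1$ resources, whose values are positive multiples of $2^{-k}$, with subsets $X_k,Y_k$ satisfying the following.*

a. *$c(X_k)-c(Y_k)=2+2^{-k}$.*

b. *Each of $X_k,Y_k$ is the only subset of $I_k$ with its $c$-sum.*

c. *Suppose that $A_1$'s share of $I_k$ is $X_k$, that $1<d<1+2^{-k}$, and that only resources in $I_k$ are moved. Then some EQ-path changes this share to $Y_k$, and every such path has length at least $6\cdot2^k-5$.*

*Proof.* For $k=0$ use one resource $r_0$ with values $(a,b)=(1,2)$, and put $X_0=\{r_0\}$, $Y_0=\emptyset$.

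Given $I_k$, put $\varepsilon=2^{-k-1}$, $\gamma=2+2\varepsilon$, $C=\lceil c(I_k)\rceil\ge3$ and $G=10C$. Form $I_{k+1}$ by adding the following resources.

| | $a$ | $b$ | $c$ |
|---|---|---|---|
| $g_1$ | $G-2-\varepsilon$ | $1+\varepsilon$ | $G-1$ |
| $g_2$ | $G-\gamma$ | $G+\gamma$ | $2G$ |
| $g_3$ | $2G+C+1$ | $G-C-1$ | $3G$ |
| $g_4$ | $2G$ | $3G$ | $5G$ |
| $g_5$ | $1+2\varepsilon$ | $3G-\varepsilon$ | $3G+1+\varepsilon$ |

Let $X_{k+1}=X_k\cup\{g_2,g_4\}$ and $Y_{k+1}=Y_k\cup\{g_1,g_3,g_5\}$. Their new parts have $c$-sums $7G$ and $7G+\varepsilon$, which gives (a).

For (b), consider a subset with the same sum as $X_{k+1}$ or $Y_{k+1}$. Its new part has sum within $C+1$ of $7G$, so it is $\{g_2,g_4\}$ or $\{g_1,g_3,g_5\}$. Sums of old resources are multiples of $2\varepsilon$, so the total decides which. The old part is then determined by induction.

For (c), let the initial value of $d$ be $1+\theta$, where $0<\theta<\varepsilon$. If $S$ is the current holding of $A_1$, put $t=c(S\cap I_k)-c(X_k)$. Then $t$ is a multiple of $2\varepsilon$ and $|t|\le C$. By the inductive hypothesis, $t=0$ identifies the share $X_k$ and $t=-\gamma$ identifies $Y_k$. We have $d=\beta+t+\theta$, where $\beta$ depends only on the new resources. Substitution gives the following table.

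| Stage | New resources held by $A_1$ | $\beta$ | Forward deal | Allowed exactly when |
|---|---|---|---|---|
| 0 | $g_2,g_4$ | $1$ | take $g_1$ | $t\le-\gamma$ |
| 1 | $g_1,g_2,g_4$ | $G$ | give $g_2$ | $t\ge-\gamma$ |
| 2 | $g_1,g_4$ | $-G$ | take $g_3$ | always |
| 3 | $g_1,g_3,g_4$ | $2G$ | give $g_4$ | $t\ge0$ |
| 4 | $g_1,g_3$ | $-3G$ | take $g_5$ | $t\le0$ |
| 5 | $g_1,g_3,g_5$ | $1+\varepsilon$ | | |

The reverse of a forward deal is allowed exactly when its condition fails.

Since $|d-\beta|<C+1$, only two other deals with new resources are possible in these stages.

- In stage 3, $A_1$ may give $g_1$. Then $\beta=G+1$, and it holds $g_3,g_4$, neither of which can be given.
- In stage 4, $A_1$ may take $g_2$. Then $\beta=-G$, and it lacks $g_4,g_5$, neither of which can be taken.

In both cases no new resource ever moves again, so neither deal occurs on a path to $Y_{k+1}$.

In stages 1 and 3 we have $d>C$, so any old resource may be given and none taken. In stages 2 and 4 we have $d<-C$, so any old resource may be taken and none given.

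A path to $Y_{k+1}$ therefore exists. Change $X_k$ to $Y_k$, take $g_1$ and give $g_2$. Take all the old resources that $A_1$ lacks, and then $g_3$. Give the old resources outside $X_k$, give $g_4$ and take $g_5$. Now $d=1+\varepsilon+\theta<1+2^{-k}$, so $X_k$ can again be changed to $Y_k$.

Conversely, consider any path to $Y_{k+1}$. It enters stage 1 with $t\le-\gamma$, and $t$ cannot increase there. It therefore cannot go back, and it can go forward only if it entered with $t=-\gamma$. So stage 0 changed $X_k$ to $Y_k$.

In stage 2 we have $t\ge-\gamma$ throughout, so the path cannot go back. Nor can it go back from stage 3. It enters stage 4 with $t\ge0$, and $t$ cannot decrease there. It must therefore enter stage 5 with $t=0$. A return to stage 4 would have $t>0$, and the path could then move neither forward nor back. So the path stays in stage 5, where it changes $X_k$ to $Y_k$ a second time. Its length is at least $2(6\cdot2^k-5)+5=6\cdot 2^{k+1}-5$. □

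*Proof.* (of Theorem 1) Take $k=\lfloor(m-2)/5\rfloor$, and add one anchor to $I_k$ so that initially $d=1+2^{-k-1}$. Now apply Lemma 2(c). The overall reallocation is equitable, since $\min(x_1,x_2)$ rises at every deal. □

**Example 1** *For $k=1$, the values of $r_0,g_1,\dots,g_5$ are $(1,2)$, $(27.5,1.5)$, $(27,33)$, $(64,26)$, $(60,90)$ and $(2,89.5)$. The path moves $r_0,g_1,g_2,r_0,g_3,g_4,g_5,r_0$ in turn, and $d$ takes the values*
$$1.25,\ -1.75,\ 27.25,\ -32.75,\ -29.75,\ 60.25,\ -89.75,\ 1.75,\ -1.25 .$$

## 3. Pigou-Dalton O-contract Paths

The construction above relies on the agents disagreeing about the value of what they trade, which a Pigou-Dalton deal forbids. We first show that without such disagreement four agents cannot sustain a long negotiation. We then show that five can. Finally we use those five to drive two further agents, whose negotiation has no short cuts.

### 3.1 At Most Four Agents

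**Theorem 2** *For $n\le4$, $\ \lambda(n,m,\mathrm{PD})=O(m^{16})$.*

We have not tried to optimise the exponent. The idea is that agents can exchange ranks only when a gap between wealths is close to zero or to the weight of a resource. With at most four agents, the same collection of such coincidences cannot recur often.

Fix a PD-path. At each allocation, rank the agents by decreasing wealth, breaking ties by index. Let $y_1\ge\dots\ge y_n$ be the wealths and put $s_k=y_1+\dots+y_k$.

A deal replaces two wealths by two values strictly between them with the same sum. Hence no $s_k$ increases, and at least one decreases. For a segment $E$ of consecutive deals, let $\sigma_k(E)$ be the decrease in $s_k$, and put $\sigma(E)=\sum_{k<n}\sigma_k(E)>0$. Over $E$, the value $y_k$ changes by $\sigma_{k-1}(E)-\sigma_k(E)$, where $\sigma_0=\sigma_n=0$. In particular, $y_k$ varies by at most $\sigma(E)$ within $E$.

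The *scale* of $E$ is $\lfloor\log_2\sigma(E)\rfloor$. The next lemma is a form of an observation of Goemans (see Radzik, 1998).

**Lemma 3** *For $n\le 4$, the segments of a PD-path have $O(m\log m)$ distinct scales.*

*Proof.* A resource held at rank $j$ contributes $(n-j)w_r$ to $\sum_{k<n}s_k$. Thus $\sigma(E)=\sum_r z_rw_r$ with integers $|z_r|\le3$. Given $2q$ scales, choose $q$ segments whose scales differ pairwise by at least 2. The $2^q$ subset sums of their $\sigma$-values are distinct. Each is an integer combination of the weights with coefficients in $[-3q,3q]$. Hence $2^q\le(6q+1)^m$, and $q=O(m\log m)$. □

*Proof.* (of Theorem 2) Write $\lambda_n=\lambda(n,m,\mathrm{PD})$, with $\lambda_1=0$. Cut the path greedily into *epochs*. An epoch ends as soon as, for every $k<n$, the set of agents in the top $k$ ranks has changed at least once during it. An incomplete epoch may remain at the end.

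*Length of an epoch.* Before the last deal of an epoch, some top-$k$ set is constant. Resources can leave this set but cannot enter it, so at most $m$ deals cross its boundary. Between those deals the two groups negotiate separately. Any epoch, complete or not, therefore has length at most
$$(m+1)\Big(1+\max_{0<k<n}(\lambda_k+\lambda_{n-k})\Big).\tag{1}$$

*Links.* Distinct ranks $a,b$ are *linked* in an epoch $E$ if some deal of $E$ moves an agent from one of these ranks to the other. That agent's wealth changes by $0$ or $\pm w_r$. So we may give the link a *label* $\mu\in\{0\}\cup\{\pm w_r:r\in\mathcal R\}$ such that $|y_a-y_b-\mu|\le2\sigma(E)$ throughout $E$.

Suppose that several epochs have the same scale, say $h\le\sigma<2h$, and share a link $\{a,b\}$ with the same label. Let $F$ be their *span*, which runs from the start of the first to the end of the last. Then
$$\text{the values of }y_a-y_b\text{ at the two ends of }F\text{ differ by at most }8h.\tag{2}$$

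We count three kinds of complete epoch.

*Kind I: ranks $1$ and $n$ are linked.* An agent that falls from rank 1 to rank $n$ must be the giver. The new minimum is then the old maximum less $w_r$, where $r$ is the resource passed. So afterwards $y_1-y_n\le w_r$. The same holds, symmetrically, if an agent rises from rank $n$ to rank 1. Since $y_1-y_n$ never increases, $r$ never moves again. There are thus at most $m$ epochs of this kind.

*Kind II: ranks $1$ and $n$ are not linked, but are joined by a chain of links.* Choose such a chain, with at most $n-1$ links. Classify the epochs by chain, labels and scale, which gives $O(m^n\log m)$ classes.

Consider a class of $\nu$ epochs with span $F$, and write $\sigma_k$ for $\sigma_k(F)$. The decrease in $y_1-y_n$ is $\sigma_1+\sigma_{n-1}$, and by (2) this is at most $24h$. If $n=4$, the chain begins with $\{1,2\}$ or $\{1,3\}$. Then (2) gives $|\sigma_2-2\sigma_1|\le8h$ or $|\sigma_3-\sigma_1-\sigma_2|\le8h$ respectively, and in either case $\sigma_2\le56h$. Hence $\nu h\le\sigma(F)\le80h$. There are thus $O(m^n\log m)$ epochs of this kind.

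*Kind III: ranks $1$ and $n$ are not joined by links.* For each $k<n$, some link joins a rank at most $k$ to a rank greater than $k$. So ranks 1 and $n$ each belong to a link, and they lie in different components. This forces $n=4$ and two components of size two. The case $k=2$ then shows that the links are exactly $\{1,3\}$ and $\{2,4\}$.

Consider a maximal run of consecutive epochs of this kind. Throughout the run, one pair of agents $U$ occupies ranks 1 and 3, and the other pair $V$ occupies ranks 2 and 4. A deal from $V$ to $U$ must go from rank 2 to rank 3. Both new wealths lie strictly between the old ones, so neither agent reaches rank 1 or 4, and both keep their ranks. The deal therefore lowers $s_2$ by exactly the weight passed.

Classify the epochs of the run by their two labels and their scale, which gives $O(m^3\log m)$ classes. Consider a class of $\nu$ epochs with span $F$. Since $(y_1-y_3)+(y_2-y_4)=2s_2-s_4$, statement (2) gives $\sigma_2(F)\le8h$. The total weight passed from $V$ to $U$ during $F$ is therefore at most $8h$.

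A resource heavier than $8h$ thus crosses between the pairs at most once in $F$. Discard from the class the at most $m$ epochs in which this happens. Each of the other resources crosses in alternating directions. Together they carry weight at most $8hm+8h$ from $U$ to $V$ during $F$.

The total wealth of $U$ is $s_1-s_2+s_3$. For each epoch $E$ of the run, therefore,
$$\sigma(E)=2\sigma_2(E)+(\text{net weight passed from }U\text{ to }V\text{ in }E).$$
Summing over the epochs that were not discarded gives $(\nu-m)h\le16h+8h(m+1)$, so $\nu=O(m)$.

A run therefore contains $O(m^4\log m)$ epochs. Runs are separated by epochs of Kinds I and II, so there are $O(m^4\log m)$ runs.

*Conclusion.* For $n=2,3,4$ the number of epochs is $O(m)$, $O(m^3\log m)$ and $O(m^8\log^2m)$ respectively. By (1), $\lambda_2=O(m^2)$, $\lambda_3=O(m^6\log m)$ and $\lambda_4=O(m^{15}\log^3m)$. □

**Corollary 1** *PD-REACH is NP-complete for each $n\in\{2,3,4\}$.*

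*Proof.* By Theorem 2, the path itself is a certificate.

For hardness, take a subset-sum instance with total $Z$ and target $T\le Z$, and put $W=10(Z+1)$. Agent $A_1$ holds resources with the given weights and one of weight $W$. Agent $A_2$ holds one of weight $W-2$. Both value these resources at their weights, and an anchor makes $x_1-x_2=W+2T+1$. The goal is for every resource except the anchor to change hands.

Until $W$ is passed, only $A_1$ can give. Suppose it has given weight $T'$ by then, and put $e=2(T-T')+1$. Passing $W$ requires $e>0$ and leaves a gap of $W-e$. The gap never grows, so $W-2$ can be passed only if $e=1$, that is, if $T'=T$. Conversely, if $T'=T$ then $W$ and $W-2$ can be passed in turn. After that $A_1$ is richer by $W-3$ and can give the rest. □

### 3.2 Five Agents

**Theorem 3** *For $m\ge8$, $\ \lambda(5,m,\mathrm{PD})\ge2^{\lfloor m/4\rfloor-1}-1$. This holds even if all five agents have the same utility function.*

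We place the agents in *seats* $1,\dots,5$. The occupant of seat $i$ has wealth $(6-i)N+\ell_i$, where $N$ is large compared with the *loads* $\ell_i$. Seat 1 holds a resource of weight $2N$, and seat 2 holds one of weight $3N$. There are also *light* resources, whose weights are small compared with $N$. Put $e=\ell_1-\ell_3$ and $f=\ell_2-\ell_5$. By Lemma 1, the following deals are Pigou-Dalton.

- A *drop* passes a light resource from a seat to any higher-numbered seat.
- An *upper exchange*, allowed when $e>0$, passes the weight $2N$ from seat 1 to seat 3. The two agents exchange seats, keeping their loads and light resources, and $e$ changes sign.
- A *lower exchange*, allowed when $f>0$, does the same for seats 2 and 5 using the weight $3N$, and $f$ changes sign.

Whether a sequence of these deals is legal depends only on where the dropped resources start and on the initial pair $(e,f)$.

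**Lemma 4** *For each $k\ge0$ there are $4k+1$ light resources $L_k$, with positive integer weights of total less than $2\cdot11^k$, a placement of them in seats 1 and 3, and a sequence $\Pi_k$ of exchanges and drops of these resources, such that:*

a. *started from this placement with $(e,f)=(0,0)$, the sequence is legal and ends with $(e,f)=(-1,0)$;*

b. *it contains exactly $2^{k+1}-1$ upper exchanges, each made when $e=1$.*

*Proof.* For $k=0$, drop a resource of weight 1 from seat 3 to seat 4 and make an upper exchange.

Given $L_k$, of total weight $\Lambda$, add resources $h_1,h_2,h_4$ in seat 3 and $h_3$ in seat 1. Their weights are specified below. The sequence $\Pi_{k+1}$ begins with $\Pi_k$. This has an odd number of upper exchanges, so it leaves $h_1,h_2,h_4$ in seat 1 and $h_3$ in seat 3. We continue as follows.

1. Drop to seat 5 every member of $L_k$ not already there. Each drop of weight $w$ lowers $f$ by at least $w$ and raises $e$ by at most $w$. So now $f\le0$ and $e+f\le-1$.
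2. Drop $h_1$, of weight $1-f$, from seat 1 to seat 2. This preserves $e+f$ and makes $f=1$, so $e<0$. Make a lower exchange. Now $f=-1$ and $L_k$ is in seat 2.
3. Drop $L_k$ to seat 3. Then drop $h_2$, of weight $1+\Lambda$, from seat 1 to seat 2. Now $f=0$ and $e<0$.
4. Drop $h_3$, of weight $1-e$, from seat 3 to seat 4, and make an upper exchange. Now $e=-1$, the set $L_k$ is in seat 1, and $h_4$ is in seat 3.
5. Drop to seat 3 those members of $L_k$ that started there. Then drop $h_4$, of weight $-e>0$, from seat 3 to seat 4.

The initial placement of $L_k$ has been restored, and $(e,f)=(0,0)$. We finish with a second copy of $\Pi_k$. This gives (a) and (b).

The four new weights are positive integers, and are at most $1+2\Lambda$, $1+\Lambda$, $4+5\Lambda$ and $1+2\Lambda$ respectively. So $\Lambda+1$ grows by a factor of at most 11. □

*Proof.* (of Theorem 3) Take $k=\lfloor m/4\rfloor-2$. Let $\Lambda$ be the total weight of $L_k$ and put $N=10\Lambda$. Give each agent one further resource, which is never moved, whose weight makes that agent's initial load zero. All loads then stay in $[-\Lambda,\Lambda]$, so every drop is legal. We have used $4k+8\le m$ resources, and $\Pi_k$ has the required length. □

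The net effect of $\Pi_k$ is described by the final seats of $L_k$ and the parities of the two numbers of exchanges. The recursion therefore computes the final allocation in time polynomial in $k$.

### 3.3 Seven Agents

Theorem 3 does not exclude a shorter path with the same ends. Two more agents allow us to exclude it.

**Theorem 4** *Let $n\ge7$ be fixed and let $\Phi$ be PD or EQ. Then $\rho(n,m,\Phi)=2^{\Omega(m)}$, and $\Phi$-REACH is PSPACE-complete. Both statements hold even when $u_i(r)\in\{0,w_r\}$ for all $i$ and $r$.*

The five agents of Section 3.2 will serve only to deliver a small token, repeatedly, to $A_6$ or $A_7$. The token lets these two widen the gap between them a little at a time. Repeated widening succeeds only when a subset sum has exactly the right residue, and this checks each step of a computation.

We reduce from the following problem. Given a graph with vertices $s$ and $t$, call a shortest $s$–$t$ path a *route*. A *rerouting step* replaces a route by another that differs from it in one vertex.

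**Fact 1**

a. *(Bonsma, 2013) Deciding whether one given route can be changed into another by rerouting steps is PSPACE-complete.*

b. *(Kamiński, Medvedev & Milanič, 2010, Lemmas 1 and 2) For each $k\geq 1$ there is a graph with $O(k)$ vertices and edges, and two routes in it, for which this change is possible but needs at least $9(2^k-1)$ steps.*

*Proof.* (of Theorem 4) Membership in PSPACE follows by guessing deals one at a time and applying Savitch's theorem. For the other claims we may take $n=7$.

**The setting.** Take a rerouting instance with vertices $1,\dots,v$. Keep only the set $E$ of edges that lie on routes, and direct them away from $s$. The resulting graph is acyclic, and its directed $s$–$t$ paths are the routes. Put
$$M=6^{v+1},\qquad K=4M,\qquad W=100K(|E|+1).$$
The following resources are valued, at their weights, by $A_6$ and $A_7$ only.

- Each *edge* $(i,j)\in E$ has weight $5M+6^j-6^i$, which lies strictly between $K$ and $3K/2$.
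- A *spare* has weight $K$.
- Seven *rungs* have weights $W+2jK$ for $j=0,1,2,3,3,4,5$. We refer to a rung by its index $j$.

Agents $A_1,\dots,A_5$ have the resources of Section 3.2 with $k=v+4$ and all light weights multiplied by $2K$. Agents $A_6$ and $A_7$ value these at zero. Agent $A_1$ starts in seat 1. It also holds a *token* of weight $K+1$, which is valued by $A_1$, $A_6$ and $A_7$ only. Take $N$ to be ten times the total weight of the light resources, edges, spare, rungs and token.

In the initial allocation $P$, agent $A_6$ holds the edges of the initial route and the rungs $1,3,3,5$. Agent $A_7$ holds the other edges, the rungs $0,2,4$ and the spare. Two anchors make their wealths $4N+W+11K$ and $4N$ respectively.

The target allocation $Q$ differs from $P$ in two ways. The resources of Section 3.2 are where $\Pi_k$ leaves them, and the edges held by $A_6$ are those of the target route. The overall reallocation is equitable, because $\Pi_k$ raises the least wealth of all.

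The instance has $O(v+|E|)$ resources and can be built in polynomial time. Its EQ-paths and PD-paths from $P$ coincide. By Fact 1 it suffices to prove two things: a path from $P$ to $Q$ yields a rerouting sequence that is no longer, and a rerouting sequence yields a path.

**Internal deals.** Call a deal between $A_6$ and $A_7$ *internal* if it does not move the token. Write the absolute difference of their wealths, ignoring the token, as $W+g$. All routes have the same weight, so $g=11K$ in both $P$ and $Q$. Only the richer of the two agents can give, and Lemma 1 yields the following rules.

- An edge or the spare, of weight $w$, can always be passed. The giver stays richer, and $g$ becomes $g-2w$.
- Rung $j$ can be passed only if $g\ge(2j-1)K$. This condition suffices when the giver holds the token. The receiver becomes the richer agent, and $g$ becomes $4jK-g\le(2j+1)K$.

These rules assume that $|g|$ is small compared with $W$. That holds inductively, since they keep $g$ between $-11K-3K(|E|+1)$ and $11K$.

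**From a path to a rerouting sequence.** Fix any path from $P$ to $Q$, and put $J=\lfloor(g+K)/2K\rfloor$. If $J$ became negative, no rung could move again and $g$ could not return to $11K$. So $J\ge0$ throughout.

Call a state *tight* if $g\equiv K\pmod{2K}$. Both $P$ and $Q$ are tight. We claim that at most five edges are passed between consecutive tight states.

The only deal that can take a tight state to a non-tight one is the passing of an edge. This leaves $g<9K$, so $J\le4$. If rung $j$ is passed from a non-tight state, then $g>(2j-1)K$ beforehand and $g<(2j+1)K$ afterwards, so $J$ does not increase. Passing an edge or the spare lowers $J$ by at least one. Since $J\ge0$, at most four more edges are passed before the next tight state. This proves the claim.

Ignoring the token, the signed difference $x_6-x_7$ is congruent to $K$ modulo $2K$ in every tight state. Passing a rung or the spare changes it by a multiple of $2K$. Hence the total weight of the edges held by $A_6$ has the same residue modulo $K$ in all tight states.

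Compare two consecutive tight states. Let $n_i$ be the change in in-degree minus out-degree at vertex $i$, counted in the edges held by $A_6$. Then $|n_i|\le5$ and $\sum_i n_i6^i\equiv0\pmod M$. At most five edges contribute to this sum, so its absolute value is below $5\cdot 6^v<M$, and it is zero. The first non-zero $n_i$ would then be divisible by 6. So every $n_i$ is zero.

In an acyclic graph, an edge set with the degree differences of an $s$–$t$ path is such a path. By induction, $A_6$ holds a route in every tight state. Two routes that differ in at least two vertices have at least six edges in their symmetric difference. The routes of consecutive tight states are therefore equal or one rerouting step apart, as required.

**From a rerouting sequence to a path.** Suppose first that the richer of $A_6,A_7$ holds the token at every internal deal. A *round* starts with $g=11K$, with the richer agent holding rungs $1,3,3,5$, and with the poorer holding rungs $0,2,4$ and the spare.

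A rerouting step exchanges two edges held by $A_6$ for two held by $A_7$. Both pairs have the same total weight $w<3K$. The round carries out the step as follows.

1. The richer agent passes its pair, leaving $g=11K-2w>5K$.
2. It passes one rung 3, leaving $g=K+2w$.
3. The other agent, now richer, passes its own pair and the spare, leaving $g=-K$.
4. The agents alternately pass rungs $0,1,2,3,4,5$, at $g=-K,K,3K,5K,7K,9K$ respectively. The second rung 3 is used here.

Now $g=11K$, the other agent is the richer, and every rung and the spare have changed hands. So another round can begin. A round can also be played with no edges, taking $w=0$.

There are at most $2^v$ routes. We can therefore reach the target route in an even number of rounds, at most $2^v$. This returns the rungs and the spare to their original holders.

It remains to supply the token. The wealths of $A_6$ and $A_7$ stay within $N/2$ of $4N$. So $A_1$ can receive the token from either of them when it is in seat 3, and can give it to either when it is in seat 1. Holding the token does not obstruct $\Pi_k$: upper exchanges now have margin $2K>K+1$, lower exchanges do not involve $A_1$, and drops have margin at least $N/2$.

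By advancing $\Pi_k$ through at most two upper exchanges, we can thus deliver the token for the next internal deal. A round has at most 12 internal deals, and the token must finally return to $A_1$. This takes at most $24\cdot2^v+1$ upper exchanges, and $\Pi_k$ has $32\cdot2^v-1$. Completing $\Pi_k$ then gives $Q$. □

## 4. Related Work

The model derives from Sandholm (1998), and its inequality-reducing deals are studied by Endriss, Maudet, Sadri and Toni (2006). The closest work is Dunne (2005). For equitable paths he obtains $\Omega(2^{m/2})$ with monotone utilities. For Pigou-Dalton paths he treats unrestricted utilities only. Dunne and Chevaleyre (2008) prove that reachability by rational deals is PSPACE-complete when utilities are given by programs. Table 1 extends the additive column of Dunne's Table 2.

| Rationality | Agents | Shortest path (worst case) | Longest path |
|---|---|---|---|
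| Individual | any | $m$ | polynomial |
| Equitable | $n\ge2$ | $\Omega(2^{m/5})$ | $\Omega(2^{m/5})$ |
| Pigou-Dalton | $n\le4$ | polynomial | polynomial |
| Pigou-Dalton | $n=5,6$ | open | $\Omega(2^{m/4})$ |
| Pigou-Dalton | $n\ge7$ | $2^{\Omega(m)}$ | $\Omega(2^{m/4})$ |

Table 1: O-contract paths in additive settings.

When utilities are identical, a Pigou-Dalton O-contract is an improving move of one job between identical machines. Brucker, Hurink and Werner (1996) give a quadratic bound for two machines, which Hurkens and Vredeveld (2003) show to be tight. Our treatment of epochs of Kind I is the argument of Brucker et al. Feldmann et al. (2003) and Even-Dar, Kesselman and Mansour (2007) construct superpolynomial improving sequences, using a number of machines that grows with the number of jobs. Rohwedder, Safari and Vredeveld (2024) obtain exponential sequences on two machines when three jobs may move at once. Theorems 2 and 3 show that, for arbitrary improving moves of a single job, the transition from polynomial to exponential occurs at exactly five machines. We know of no earlier proof of either the four-machine or the five-machine bound.

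Several of our devices have precedents. Doubling a path by recursion goes back at least to Klee and Minty (1972), and Cohen et al. (2026) obtain exponential ascents from gadgets joined through a shared variable. The encoding of a reconfiguration problem by small exchanges that preserve a subset sum follows Cardinal et al. (2020). Igarashi et al. (2023) and Frank and Suksompong (2026) study reachability when each allocation must be approximately envy-free. In that model steps are reversible and need not improve anything.

## 5. Conclusions and Further Work

Additivity does not keep inequality-reducing negotiation short. Equitable deals can need exponentially many steps with two agents. Pigou-Dalton negotiation is guaranteed to end in polynomially many steps exactly when there are at most four agents, and with seven agents exponential length can be unavoidable.

Our constructions use values with $O(m)$ bits, and large values are necessary. No vector of wealths recurs along an EQ-path or a PD-path. So for fixed $n$, polynomially bounded integer values give paths of polynomial length.

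Three questions remain. We have not determined whether shortest Pigou-Dalton paths are polynomial for five or six agents. Theorem 4 uses zero values to confine resources to certain agents, and we do not know whether it holds for some fixed number of agents with identical utilities. Finally, Theorem 1 leaves open whether EQ-REACH is already PSPACE-complete for two agents.

## References

Bonsma, P. (2013). The complexity of rerouting shortest paths. *Theoretical Computer Science*, 510. arXiv:1009.3217.

Brucker, P., Hurink, J., & Werner, F. (1996). Improving local search heuristics for some scheduling problems, I. *Discrete Applied Mathematics*, 65. Part II: 72 (1997).

Cardinal, J., Demaine, E. D., Eppstein, D., Hearn, R. A., & Winslow, A. (2020). Reconfiguration of satisfying assignments and subset sums: easy to find, hard to connect. *Theoretical Computer Science*, 806.

Cohen, D. A., Jeavons, P. G., Kaznatcheev, A., van Marle, M., & Vazquez Alferez, S. (2026). Binary constraints on one additional variable can create exponential ascents for local search. arXiv:2605.12425.

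Dunne, P. E. (2005). Extremal behaviour in multiagent contract negotiation. *Journal of Artificial Intelligence Research*, 23, 41–78.

Dunne, P. E., & Chevaleyre, Y. (2008). The complexity of deciding reachability properties of distributed negotiation schemes. *Theoretical Computer Science*, 396.

Endriss, U., & Maudet, N. (2005). On the communication complexity of multilateral trading: extended report. *Autonomous Agents and Multi-Agent Systems*, 11.

Endriss, U., Maudet, N., Sadri, F., & Toni, F. (2006). Negotiating socially optimal allocations of resources. *Journal of Artificial Intelligence Research*, 25.

Even-Dar, E., Kesselman, A., & Mansour, Y. (2007). Convergence time to Nash equilibrium in load balancing. *ACM Transactions on Algorithms*, 3(3).

Feldmann, R., Gairing, M., Lücking, T., Monien, B., & Rode, M. (2003). Nashification and the coordination ratio for a selfish routing game. In *Proc. ICALP*.

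Frank, F., & Suksompong, W. (2026). Reconfiguration in fair division revisited. arXiv:2609.15358.

Hurkens, C. A. J., & Vredeveld, T. (2003). Local search for multiprocessor scheduling: how many moves does it take to a local optimum? *Operations Research Letters*, 31.

Igarashi, A., Kamiyama, N., Suksompong, W., & Yuen, S. M. (2023). Reachability of fair allocations via sequential exchanges. arXiv:2312.07241.

Kamiński, M., Medvedev, P., & Milanič, M. (2010). Shortest paths between shortest paths and independent sets. arXiv:1008.4563.

Klee, V., & Minty, G. J. (1972). How good is the simplex algorithm? In *Inequalities III*. Academic Press.

Radzik, T. (1998). Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, Vol. 1. Kluwer.

Rohwedder, L., Safari, A., & Vredeveld, T. (2024). A k-swap local search for makespan scheduling. arXiv:2401.05956.

Sandholm, T. W. (1998). Contract types for satisficing task allocation: I. Theoretical results. In *AAAI Spring Symposium on Satisficing Models*.
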